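# Information Inequalities for the Sample Path Measure of Causal Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summing the sample path causal measure of Schamberg and Coleman over time gives a random variable whose mean is the directed information. We ask whether these sums obey, on the observed path, the inequalities that directed information obeys on average. For arbitrary finite-alphabet processes, we show that with high probability the sums are simultaneously close to the directed informations of a single other distribution. Consequently, every linear directed information inequality holds to first order on almost every path whose total influence grows faster than $\log n\,\log\log\log n$. This threshold is exact. We then prove a worst case large deviation principle, with speed $\sqrt n$ and an explicit rate function. It shows that the largest probability of violating an inequality by $\gamma n$ is $\exp(-(1+o(1))\sqrt{2\gamma n/\kappa})$, where $\kappa$ is the total weight of the negative coefficients. The main tool is an optimal convex order bound on the cumulative divergence of a sequential predictor with bounded regret.

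## I. Introduction

In 1990, Massey [1], following Marko [2], defined directed information (DI) to describe the flow of information in systems with feedback. Much of its usefulness comes from the relations it satisfies, including chain rules [3], a conservation law [4], and data processing inequalities [5]. These allow one to divide an influence among several sources, or to conclude that a noisy copy of a source is less influential than the source itself.

Schamberg and Coleman [6], [7] refined DI to a measure that depends on the realization: the divergence between the predictions of a target made with and without the past of a source. The relations above concern only the mean of this measure. For suitable stationary ergodic processes, time averages recover the DI rate [8]. However, the measure was designed for time-varying systems and rare influences, where ergodic theorems are unavailable or give a limit of zero. To our knowledge, it has not been asked which relations survive on the path itself.

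The closest results concern other quantities. Linear inequalities for entropy hold for the Kolmogorov complexities of individual strings [9], and objects can be split into nearly uniform parts to which entropy inequalities apply [10]. Causal conditioning can break this correspondence, since the chain rule for online Kolmogorov complexity fails by a linear amount [11]. In sequential prediction, regret bounds the *expected* cumulative KL divergence [12], and the cumulative squared Hellinger distance has an exponential tail [13, Lemma 4]. The high probability bounds involving KL divergence in [14] and [15] use, respectively, truncation of the loss and Markov's inequality.

Here we first find the extremal distribution of the cumulative KL divergence (Theorem 1). We use it to transfer all linear DI inequalities to sample paths (Theorem 2). We then determine how much influence the transfer requires (Theorem 3) and how likely it is to fail (Theorem 4). No stationarity, mixing, or positivity is assumed.

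## II. Cumulative Causal Influence

Consider $m$ processes with joint distribution $P$, on fixed finite alphabets that contain $\{0,1\}$. Logarithms are natural. An *elementary link* $Y\to X\|Z$ consists of a target process $X$, a different source process $Y$, and a possibly empty set $Z$ of further processes. Its restricted and complete histories are

$$\mathcal H_i^{(r)}=(X^{i-1},Z^{i-1}),\qquad \mathcal H_i^{(c)}=(X^{i-1},Y^{i-1},Z^{i-1}).$$

More generally, a *link* consists of a target $X$, which may be a group of processes, and sets $\mathcal H_i^{(r)}\subseteq\mathcal H_i^{(c)}$ of samples taken at times up to $i$. We require both histories to satisfy

$$\mathcal H_i\cup\{X_i\}\subseteq\mathcal H_{i+1}.\tag{1}$$

This allows joint sources and instantaneous influence. Placing $X_i$ in $\mathcal H_i^{(c)}$ also gives causally conditioned entropies.

Let $p_i$ and $q_i$ be the conditional pmfs of $X_i$ given the complete and restricted histories. The causal measure of [6] is $C(i)=D(p_i\|q_i)$. We define

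$$S_n=\sum_{i=1}^n C(i),\qquad L_n=\sum_{i=1}^n\log\frac{p_i(X_i)}{q_i(X_i)},\qquad I_n(P)=E[S_n]=E[L_n].$$

These are the cumulative causal measure, the DI density, and the DI. We fix $J$ links with target alphabets of size at most $k$, and regard $S_n,L_n,I_n$ as vectors in $\mathbb R^J$ whose coordinates are indexed by superscripts.

A vector $c\in\mathbb R^J$ is a *valid inequality* if $c\cdot I_n(Q)\ge0$ for every $n$ and every distribution $Q$ on the given alphabets. Examples are the two directions of the chain rule,

$$I_n^{Y\to X}+I_n^{W\to X\|Y}=I_n^{W\to X}+I_n^{Y\to X\|W},\tag{2}$$

and the data processing inequality,

$$I_n^{W\to X}\le I_n^{Y\to X}+I_n^{W\to X\|Y}.\tag{3}$$

The following example shows how far $S_n$ can be from its mean.

**Example II.1.** Let $Y$ be a fair bit that is constant in time. If $Y=0$, then $X$ is identically zero. If $Y=1$, then $X$ is iid $\mathrm{Bern}(1/2)$. The pair is stationary and Markov, and $I_n^{Y\to X}\le\log2$ for all $n$.

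The event that $Y=1$ and $X_1=\dots=X_{r-1}=0$ has probability $2^{-r}$. On this event, $p_i(1)=1/2$ and $q_i(1)=1/(2^i+2)$ for $2\le i\le r$. Hence $C(i)\ge\frac{i-2}{2}\log 2$, and

$$S_r^{Y\to X}\ge\frac{(r-1)(r-2)}4\log2 .$$

Thus a source containing one bit has cumulative influence exceeding $n$ by time $n$ with probability at least $e^{-O(\sqrt n)}$.

Two observations follow. First, we cannot expect violations of order $n$ to be exponentially unlikely. Second, regret does not bound the cumulative divergence on every path. The predictor $q_i$ has worst case regret $\log2$ against the class $\{\mathrm{Bern}(0),\mathrm{Bern}(1/2)\}$. Yet on the sequence $0\cdots01$, its cumulative divergence from the best member of the class has order $n^2$. So Lemma 1 of [6] does not hold as stated. Its proof moves a supremum outside a sum, although the predictor depends on the earlier symbols. The next section gives the sharp substitute for data drawn from the reference distribution.

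## III. Cumulative Divergence of a Sequential Predictor

In this section, filtrations are finite and begin with the trivial $\sigma$-field, $E_i$ denotes conditional expectation at time $i$, and $T$ is an exponential random variable with mean one. For $h>0$, set $b=e^h-1$ and

$$H(u)=\log(1+be^u),\qquad \Psi_h(t)=\int_0^t\big(H(u)-H'(u)\big)\,du .$$

The integrand is positive, increasing, and at most $h+u$. Therefore $\Psi_h$ is an increasing bijection of $[0,\infty)$, and $\Psi_h(t)\le ht+t^2/2$.

We start with a form of the classical energy inequality for bounded supermartingales [16].

**Lemma 1.** *Let $U_0,\dots,U_n$ be a supermartingale in $[0,1]$ with $U_0=u$, and let $A=\sum_{i=1}^n(U_{i-1}-E_{i-1}U_i)$. Then $E(A-s)^+\le ue^{-s}$ for all $s\ge0$.*

*Proof.* Let $V(u,s)=ue^{-s}$ for $s\ge0$ and $V(u,s)=u-s$ for $s<0$. We prove by induction on $n$ that $E(A-s)^+\le V(u,s)$ for all real $s$. This is clear for $n=0$. Otherwise, with $d=u-EU_1\in[0,u]$,

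$$E(A-s)^+\le E\,V(U_1,s-d)=V(u-d,s-d)\le V(u,s).$$

The first step is the induction hypothesis, applied conditionally at time one. The second holds because $V$ is affine in its first argument. For the third, $V(u-d,s-d)$ is continuous in $d$, has derivative $(u-d-1)e^{d-s}\le0$ for $d<s$, and is constant for $d>s$. ∎

Next we decompose the logarithm into bounded pieces. The same random variable $T$ is extremal for all the pieces, so they can be recombined without loss by the comonotonic argument of [17].

**Lemma 2.** *Let $N_0,\dots,N_n$ be a supermartingale with $N_i\ge1$ and $N_0=e^h$, and let $A=\sum_{i=1}^n(\log N_{i-1}-E_{i-1}\log N_i)$. For every nondecreasing convex $\phi:[0,\infty)\to\mathbb R$,*

$$E\,\phi(A)\le E\,\phi(\Psi_h(T)).\tag{4}$$

*Moreover, for $t\ge1$,*

$$\mathbb P\Big(A\ge ht+\frac{t^2+1}2\Big)\le e^{1-t}.\tag{5}$$

*Proof.* Let $\nu(da)=a(1+a)^{-2}da$ on $(0,\infty)$. Differentiation in $z$ verifies that

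$$\log(1+z)=\int\min(z/a,1)\,\nu(da),\qquad \nu((0,z])=\log(1+z)-\frac z{1+z}.$$

For each $a$, the process $\min((N_i-1)/a,1)$ is a supermartingale in $[0,1]$. Let $A_a$ be its sum in Lemma 1, and define

$$\sigma_a(t)=\big(t-\log^+(a/b)\big)^+=\int_0^t\mathbf 1\{a\le be^u\}\,du .$$

The two identities give $A=\int A_a\,\nu(da)$ and $\Psi_h(t)=\int\sigma_a(t)\,\nu(da)$. For $s\ge0$, Lemma 1 gives

$$E(A_a-s)^+\le\min(b/a,1)e^{-s}=E(\sigma_a(T)-s)^+.$$

Thus, for $t\ge0$,

$$\begin{aligned}E(A-\Psi_h(t))^+&\le\int E(A_a-\sigma_a(t))^+\,\nu(da)\\&\le\int E(\sigma_a(T)-\sigma_a(t))^+\,\nu(da)\\&=E(\Psi_h(T)-\Psi_h(t))^+,\end{aligned}$$

where the equality holds because every $\sigma_a$ is nondecreasing. Up to a constant, $\phi$ is a positive mixture of the functions $(x-s)^+$ with $s\ge0$. This proves (4).

For (5), put $s=t-1$ and $x=hs+s^2/2$. Then

$$E(A-x)^+\le E(hT+T^2/2-x)^+=e^{-s}(h+t).$$

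Since $x+h+t=ht+(t^2+1)/2$, Markov's inequality completes the proof. ∎

**Theorem 1.** *Let $X^n\sim f$, and let $\hat f$ be a sequential predictor with worst case regret at most $h$ against $f$, meaning that $\hat f(x^n)\ge e^{-h}f(x^n)$ for all $x^n$. Write $f_i,\hat f_i$ for the conditional pmfs given $X^{i-1}$. Then $A=\sum_{i=1}^nD(f_i\|\hat f_i)$ satisfies (4) and (5). For every $h$ and $\phi$, the supremum of $E\phi(A)$ over $n$, $f$, and $\hat f$ equals $E\phi(\Psi_h(T))$, even on a binary alphabet.*

*Proof.* Summing over continuations shows that the regret condition holds for all prefixes. Hence $N_i=e^h\hat f(X^i)/f(X^i)$ is a supermartingale bounded below by one. Since $\log N_{i-1}-E_{i-1}\log N_i=D(f_i\|\hat f_i)$, Lemma 2 applies.

For sharpness, let $f$ be iid with $f_i(0)=e^{-\delta}$. Let $\hat f$ give weight $e^{-h}$ to $f$ and the remaining weight to the zero sequence. We may take the first one to occur at time $\lceil T/\delta\rceil$. Before that time $\log N_i=H(\delta i)$, and from then on $N_i=1$. The nonzero terms of $A$ are therefore

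$$H(\delta i)-e^{-\delta}H(\delta i+\delta)=\delta\,(H-H')(\delta i)+O(\delta^2),\qquad 0\le i<\min(n,\lceil T/\delta\rceil),$$

with an error that is uniform for fixed $T$. Thus $A\to\Psi_h(T)$ almost surely as $\delta\to0$ and $n\delta\to\infty$. Fatou's lemma gives the claim. ∎

In particular, suppose a source is constant in time and there is no side information. Conditionally on a value of the source with self-information $h$, its cumulative influence satisfies (4) and (5) at every horizon.

## IV. Inequalities on a Sample Path

We now return to arbitrary processes, and write $\ell_n=2+\log(k(n+1))$. The first step compares the cumulative measure with the density. We treat the bounded part of the log-likelihood ratio by an exponential martingale, as in [18], and the unbounded part by Lemma 2.

**Lemma 3.** *Fix one link, $t\ge1$, and $0<\epsilon\le1$. With probability at least $1-6e^{-t}$, for all $r\le n$,*

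$$-\epsilon S_r-\frac{2t\ell_n}\epsilon\le S_r-L_r\le\epsilon S_r+\frac{2t\ell_n}\epsilon+\frac{t^2}2 .$$

*Proof.* Write $\ell=\ell_n$. Let $E_{i-1}$ condition on $\mathcal H_i^{(c)}$, and let $E_n$ condition on the whole path. With $u$ the uniform pmf on the target alphabet, define

$$\tilde q_i=\frac{nq_i+u}{n+1},\qquad \xi_i=\log\frac{p_i(X_i)}{\tilde q_i(X_i)},\qquad \eta_i=\log\Big(1+\frac{u(X_i)}{nq_i(X_i)}\Big),\qquad d_i=E_{i-1}\xi_i .$$

Then $\xi_i\le\ell-2$ and $\eta_i\ge0$, and the $i$th term of $L_n$ equals $\xi_i+\eta_i-\log(1+1/n)$. It follows that $\sum_{i\le r}d_i\le S_r+1$ and

$$S_r-L_r=\sum_{i\le r}(d_i-\xi_i)+\sum_{i\le r}E_{i-1}\eta_i-\sum_{i\le r}\eta_i .\tag{6}$$

We bound the three sums, starting with the last. By (1), $\eta_1,\dots,\eta_{i-1}$ are determined by $\mathcal H_i^{(r)}$. Also, $E[e^{\eta_i}\mid\mathcal H_i^{(r)}]\le1+1/n$. Hence $E\exp(\sum_{i\le n}\eta_i)\le e$, and except with probability $e^{-t}$,

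$$\sum_{i\le n}\eta_i\le t+1.\tag{7}$$

For the middle sum, let $N_i=E_i\exp(\eta_{i+1}+\dots+\eta_n)\ge1$. Since $N_{i-1}=E_{i-1}[e^{\eta_i}N_i]$, this is a supermartingale, and Jensen's inequality gives

$$E_{i-1}\eta_i\le\log N_{i-1}-E_{i-1}\log N_i .$$

Because $EN_0\le e$, we may prepend the constant $e$ to this supermartingale, which adds a nonnegative term to the sum in Lemma 2. By (5) with $h=1$, except with probability $e^{1-t}$,

$$\sum_{i\le n}E_{i-1}\eta_i\le t+\frac{t^2+1}2.\tag{8}$$

For the first sum, consider the increasing function $\rho(z)=(e^z-1-z)/z^2$. We claim that $\rho(\lambda z)\le\ell\rho(-z)$ whenever $|\lambda|\le1/\ell$ and $z\le\ell-2$. For $z\le0$, this follows from $\lambda z\le-z$. For $z>0$, it follows from $\rho(\lambda z)\le\rho(1)<1$ and $\rho(-z)\ge1/(z+2)$. The last bound is equivalent to $(z+2)e^{-z}+z-2\ge0$, whose left side vanishes at zero and is increasing. Therefore

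$$\begin{aligned}E_{i-1}e^{\lambda\xi_i}&\le1+\lambda d_i+\lambda^2\ell\,E_{i-1}[e^{-\xi_i}-1+\xi_i]\\&\le\exp(\lambda d_i+\lambda^2\ell d_i),\end{aligned}$$

where the second line uses $E_{i-1}e^{-\xi_i}\le1$. We apply the maximal inequality for nonnegative supermartingales with $\lambda=\pm\epsilon/\ell$. Except with probability $2e^{-t}$, for all $r\le n$,

$$\Big|\sum_{i\le r}(d_i-\xi_i)\Big|\le\epsilon(S_r+1)+\frac{t\ell}\epsilon.\tag{9}$$

Substituting (7)–(9) into (6) proves the lemma, since $t+2\le t\ell$ and $3+e<6$. ∎

The second step replaces the density by the DI of a different distribution. It combines a partition in the spirit of [10] with the change of measure used in strong converse proofs [19].

**Lemma 4.** *Let $t\ge1$. With probability at least $1-(2J+1)e^{-t}$, there is a distribution $Q$, depending on the observed path, such that*

$$\|L_n-I_n(Q)\|_\infty\le(J+1)(t+\ell_n).$$

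*Proof.* For each link, successive conditioning gives $Ee^{-L_n^j}\le1$ and $Ee^{L_n^j}\le E\prod_i q_i(X_i)^{-1}\le k^n$. Except with probability $2Je^{-t}$, all coordinates of $L_n$ therefore lie in $[-t,n\log k+t]$.

Partition these paths according to the integer parts of the coordinates. The number of cells is at most $(n\log k+2t+2)^J\le e^{J(t+\ell_n)}$. The cells of probability less than $e^{-t-J(t+\ell_n)}$ have total probability at most $e^{-t}$. For a path in any other cell, let $Q$ be $P$ conditioned on that cell. Then

$$D(Q\|P)\le t+J(t+\ell_n),\qquad \|L_n-E_QL_n\|_\infty\le1,\tag{10}$$

where $L_n$ is still computed from $P$.

For either history of link $j$, define

$$K=\sum_{i=1}^nE_Q\,D(Q_{X_i|\mathcal H_i}\|P_{X_i|\mathcal H_i})=\sum_{i=1}^n\Big[D(Q_{\mathcal H_i,X_i}\|P_{\mathcal H_i,X_i})-D(Q_{\mathcal H_i}\|P_{\mathcal H_i})\Big].$$

By (1) and data processing, the right side is bounded by a telescoping sum, so $0\le K\le D(Q\|P)$. Finally,

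$$I_n^j(Q)-E_QL_n^j=K^{(c)}-K^{(r)}.$$

This difference is at most $D(Q\|P)$ in absolute value, and (10) completes the proof. ∎

We can now show that the influences on a typical path are approximately the average influences in another model. Let

$$g_n=\log n\,\log\log\log n .$$

**Theorem 2.** *Fix any $J$ links, any distribution $P$, and $0<\epsilon\le1$.*

*(a) For $t\ge1$, with probability at least $1-9Je^{-t}$, there is a distribution $Q$ such that for all $j$,*

$$-\Delta_j\le S_n^j-I_n^j(Q)\le\Delta_j+\frac{t^2}2,\qquad \Delta_j=\epsilon S_n^j+\frac{(2J+4)t\ell_n}\epsilon.\tag{11}$$

*(b) If the processes are infinite, then almost surely, for all large $n$, there is a distribution $Q_n$ such that for all $j$,*

$$|S_n^j-I_n^j(Q_n)|\le\epsilon S_n^j+11g_n/\epsilon .$$

*(c) Almost surely, every valid inequality $c$ satisfies $\liminf c\cdot S_n/n\ge0$. Almost surely on the event $\|S_n\|_\infty/g_n\to\infty$, every valid inequality satisfies*

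$$\liminf_{n\to\infty}\frac{c\cdot S_n}{\|S_n\|_\infty}\ge0.\tag{12}$$

*Proof.* Part (a) follows from Lemmas 3 and 4, a union bound, and $t+\ell_n\le2t\ell_n$.

For (b), apply Lemma 3 at the horizons $n_s=\lfloor\exp(e^s)\rfloor$ with $t=2\log s$. The failure probabilities are summable in $s$. For $n_{s-1}<n\le n_s$ we have $g_n\ge e^{s-1}\log(s-1)$, so

$$2t\ell_{n_s}\le(4e+o(1))g_n,\qquad t^2=o(g_n).$$

Next apply Lemma 4 at every horizon $n$ with $t=2\log n$. These failure probabilities are also summable, and the error is $O(\log n)=o(g_n)$. Since $4e<11$, the Borel–Cantelli lemma gives (b).

For (c), part (b) and $c\cdot I_n(Q_n)\ge0$ give, for all large $n$,

$$c\cdot S_n\ge-\|c\|_1\big(\epsilon\|S_n\|_\infty+11g_n/\epsilon\big).$$

Part (b) with $\epsilon=1/2$ also gives $\|S_n\|_\infty=O(n)$, because $I_n^j\le n\log k$. Both claims follow by letting $\epsilon\to0$ along a sequence. ∎

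## V. Extremal Processes

### A. Sparse influence

Inequality (12) applies even when the DI rate is zero, provided that the total influence outgrows $g_n$. We now show that no constant multiple of $g_n$ suffices. The construction uses a source that is rarely active and a noisy copy that also raises false alarms.

**Theorem 3.** *For every $K>0$ there are binary processes $X,Y,W$ with $S_n^{W\to X\|Y}=0$ for all $n$ such that, almost surely,*

$$\liminf_{n\to\infty}\frac{S_n^{Y\to X}}{g_n}\ge K,\qquad \limsup_{n\to\infty}\frac{S_n^{W\to X}}{S_n^{Y\to X}}>1 .$$

*In particular, (12) fails for the data processing inequality (3).*

*Proof.* Fix $\beta\ge\max(9,3e^2K)$. Let $\alpha_i=\beta\log\log\log i/(i\log i)$ for all sufficiently large $i$, and $\alpha_i=0$ otherwise. Let the $V_i$ be independent, equal to $+1$ or $-1$ with probability $\alpha_i$ each, and otherwise zero. Set

$$Y_i=\mathbf 1\{V_i=-1\},\qquad W_i=|V_i|,\qquad X_1=0,\qquad X_{i+1}=Y_i .$$

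The past of $Y$ determines $X$, so $S_n^{W\to X\|Y}=0$. Given $X^i$, the sample $X_{i+1}$ is $\mathrm{Bern}(\alpha_i)$. Given also $W^i$, it is $\mathrm{Bern}(W_i/2)$. Since $\log(1/\alpha_i)\sim\log i$,

$$\begin{aligned}C_{Y\to X}(i+1)&=(1+o(1))\,Y_i\log i+O(\alpha_i),\\ C_{W\to X}(i+1)&=(\tfrac12+o(1))\,W_i\log i+O(\alpha_i).\end{aligned}$$

Divide time into blocks $(n_{s-1},n_s]$, with $n_s$ as above. On block $s$, we have $e^{s-1}<\log i\le e^s$, and the $\alpha_i$ sum to $\mu_s=(\beta+o(1))\log s$. By the Chernoff bound, the number of occurrences of a given sign lies in $[\mu_s/2,2\mu_s]$ except with probability $2e^{-\mu_s/8}$. This is summable. Almost surely, each sign therefore occurs between $(\beta/3)\log s$ and $3\beta\log s$ times in block $s$, for all large $s$.

Summing over blocks gives $\sum_{i\le n}|V_i|\log i=O(g_n)$ and $\sum_{i\le n}\alpha_i=o(g_n)$. The last completed block alone gives $\liminf S_n^{Y\to X}/g_n\ge\beta/(3e^2)\ge K$. As $W_i/2-Y_i=V_i/2$, we also obtain

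$$S_n^{Y\to X}=O(g_n),\qquad S_{n+1}^{W\to X}-S_{n+1}^{Y\to X}=\tfrac12U_n+o(g_n),\qquad U_n=\sum_{i\le n}V_i\log i .$$

It remains to prove that $\limsup U_n/g_n>0$. For large $s$, block $s$ contains at least $\lceil\log s\rceil$ nonzero terms with probability at least $1/2$. Given their positions, their signs are independent and fair. Requiring the first $\lceil\log s\rceil$ signs to be positive and the remaining sum to be nonnegative gives

$$\mathbb P\big(U_{n_s}-U_{n_{s-1}}\ge e^{s-1}\log s\big)\ge\tfrac18\,s^{-\log2}.$$

These events are independent and their probabilities have infinite sum, so infinitely many occur. Since $g_{n_s}\le e^s\log s$, it follows that $\limsup|U_n|/g_n\ge1/(2e)$. By Kolmogorov's zero-one law, $\limsup U_n/g_n$ and $\limsup(-U_n)/g_n$ are almost surely constant. By symmetry they are equal, so both are positive. ∎

### B. Large violations

For the rest of this section, the $J$ links are distinct and elementary. The upper bound (11) allows each coordinate an excess of $t^2/2$ on an event of probability about $e^{-t}$. The next lemma shows that a single event of this probability can produce any combination of these excesses.

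**Lemma 5.** *Fix $\tau>0$ and $\theta\in[0,\tau^2/2]^J$. There are distributions $P_n$ on binary paths of length $O(n^{2/3})$ under which the zero path has probability at least $e^{-\tau\sqrt n-O(1)}$ and cumulative causal measure $n\theta+o(n)$.*

*Proof.* Set $t=\tau\sqrt n$, $M=\lceil n^{2/3}\rceil$, $\delta=t/M$, and $\pi=1-e^{-\delta}$. Let $\mathcal A_j\subset\mathcal B_j$ be the sets of processes in the restricted and complete histories of link $j$, so that $|\mathcal B_j|=|\mathcal A_j|+1$.

List the nonempty sets $\mathcal G$ of processes in order of nonincreasing size. After time one, give each set in turn a *phase*, consisting of working steps $r=0,\dots,M-1$ and one closing step. The *base* of a path is the set of processes that equal zero at time one. We assign weights to the following paths, in which all unspecified samples are zero.

- The zero path has weight $e^{-t}$.
- For each $\mathcal G$ and $r$, an *alarm* has base $\mathcal G$, and all processes equal one at working step $r$ of phase $\mathcal G$. Its weight is $\pi e^{-\delta r}$.
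- For each $j$ and each $r$ with $\delta r\ge\sqrt{2n\theta_j}$, a *decoy* has base $\mathcal A_j$. The target of link $j$ equals one at working step $r$ of phase $\mathcal B_j$, and all processes equal one at the closing step of that phase. Its weight is $1/M$.

The total weight $w$ is at most $2^m+J$. Normalizing defines $P_n$ and gives the stated probability for the zero path.

We evaluate the causal measures on the zero path at working step $r$ of phase $\mathcal G$. Conditioning on the past of a nonempty set $\mathcal F$ *retains* the paths whose base contains $\mathcal F$ and on which no process in $\mathcal F$ has yet equaled one. We use three facts.

1. The paths with a one at the current step are one alarm and at most $J$ decoys. Their total weight is $O(\delta)$. The alarm has base $\mathcal G$, and the decoys have bases strictly inside $\mathcal G$.
2. If $\mathcal F\subsetneq\mathcal G$, the retained weight lies in $[1,w]$. Indeed, the zero path and all alarms of the later phase $\mathcal F$ are retained, and their weights sum to one.
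3. If $\mathcal F=\mathcal G$, the retained weight is $e^{-\delta r}$. It comes from the zero path and the remaining alarms of this phase. Every other path whose base contains $\mathcal G$ has already had a step at which all processes equal one.

Let $p$ and $q$ be the complete and restricted probabilities that the target of link $j$ equals one. The three facts show that $p,q=O(\delta)$, so

$$0\le C(i)=p\log(p/q)+O(\delta).$$

If $\mathcal B_j\not\subseteq\mathcal G$, then $p=0$. If $\mathcal B_j\subsetneq\mathcal G$, then $p\le wq$, by Fact 2 and because $\mathcal A_j$ retains every path that $\mathcal B_j$ retains. In both cases $C(i)=O(\delta)$.

Suppose now that $\mathcal B_j=\mathcal G$. Then $p=\pi$ by Fact 3. A decoy of link $j'$ contributes to the numerator of $q$ only if $\mathcal B_{j'}=\mathcal G$, $\mathcal A_{j'}\supseteq\mathcal A_j$, and the two targets agree. As the links are elementary, this forces $j'=j$. If link $j$ has no decoy at this step, then $q$ lies between $\pi e^{-\delta r}/w$ and $\pi e^{-\delta r}$. If it has one, then $q\ge1/(wM)$, so $p/q\le wt$. Thus

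$$C(i)=\begin{cases}\pi\delta r+O(\delta),&\delta r<\sqrt{2n\theta_j},\\ O(\delta\log t),&\text{otherwise.}\end{cases}$$

Since $\sqrt{2n\theta_j}\le\delta M$ and $\pi/\delta\to1$, the terms $\pi\delta r$ sum to $n\theta_j+o(n)$. All remaining contributions from working steps sum to $O(t\log t)=o(n)$.

At time one the causal measure is zero. At each of the $2^m-1$ closing steps it is $O(t)$, because every nonzero conditional probability is at least $\min(\pi e^{-t},1/M)/w$. This concludes the proof. ∎

Let $\mathcal R$ be the closure of the set of all vectors $I_n(Q)/n$. It is a compact subset of $[0,\log k]^J$ containing the origin. Define

$$\mathcal R_\tau=\mathcal R+[0,\tau^2/2]^J,\qquad \Lambda(v)=\inf\{\tau\ge0:v\in\mathcal R_\tau\},$$

where the infimum of the empty set is infinite.

**Theorem 4.** *For distinct elementary links and every $\Gamma\subseteq\mathbb R^J$, with closure $\bar\Gamma$ and interior $\Gamma^\circ$,*

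$$\limsup_{n\to\infty}\frac1{\sqrt n}\log\sup_PP(S_n/n\in\Gamma)\le-\inf_{\bar\Gamma}\Lambda.\tag{13}$$

*There is a single distribution $P^*$ on infinite paths such that, for every $\Gamma$,*

$$\liminf_{n\to\infty}\frac1{\sqrt n}\log P^*(S_n/n\in\Gamma)\ge-\inf_{\Gamma^\circ}\Lambda.\tag{14}$$

*In particular, if $c$ is a valid inequality with $\kappa=\sum_j\max(-c_j,0)>0$, then for every $\gamma>0$,*

$$\sup_PP(c\cdot S_n\le-\gamma n)=\exp\Big(-(1+o(1))\sqrt{2\gamma n/\kappa}\Big).\tag{15}$$

*Proof.* For (13), we may assume that the infimum is positive. Take $0<\tau<\inf_{\bar\Gamma}\Lambda$. The compact set $\mathcal R_\tau$ is then at positive distance from $\bar\Gamma$. Apply Theorem 2(a) with $t=\tau\sqrt n$ and $\epsilon=n^{-1/4}$. The upper bound in (11) gives $S_n^j=O(n)$, and hence $\Delta_j=O(n^{3/4}\log n)$, uniformly in $P$. Except with probability $9Je^{-\tau\sqrt n}$, the vector $S_n/n$ is therefore within $o(1)$ of $\mathcal R_\tau$, and so lies outside $\Gamma$ for large $n$. This proves (13).

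For (14), choose countably many distributions $Q$, on blocks of lengths $n_Q$, such that the vectors $I_{n_Q}(Q)/n_Q$ are dense in $\mathcal R$. Number by $l=1,2,\dots$ all triples $(Q,\tau,\theta)$ with rational $\tau>0$ and rational $\theta\in[0,\tau^2/2]^J$. To generate $P^*$, draw a pair $(l,n)$ with probability proportional to $l^{-2}n^{-2}$, and concatenate three conditionally independent segments:

1. a prefix-free binary codeword for $(l,n)$, of length $O(1+\log l+\log n)$, emitted by all processes together;
2. a path from the distribution $P_n$ of Lemma 5, with the parameters $\tau,\theta$ of triple $l$;
3. infinitely many independent blocks from the distribution $Q$ of triple $l$.

During the first segment, the past of the target determines the pasts of all processes, so every causal measure is zero. Afterwards, every history determines $(l,n)$. By independence, the causal measures in each later segment or block are those of that segment or block alone.

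Now let $v\in\Gamma^\circ$ have $\Lambda(v)<\infty$, and let $\tau>\Lambda(v)$ be rational. Some triple $l$ with this $\tau$ satisfies $I_{n_Q}(Q)/n_Q+\theta\in\Gamma^\circ$. With probability at least $n^{-2}e^{-\tau\sqrt n-O(1)}$, the pair drawn is $(l,n)$ and the second segment is the zero path. Conditionally on this event, Lemma 5 and the law of large numbers show that $S_n/n$ tends in probability to $I_{n_Q}(Q)/n_Q+\theta$. This proves (14).

Finally, $c\cdot v\ge0$ on $\mathcal R$, with equality at the origin. The minimum of $c\cdot v$ over $\mathcal R_\tau$ is therefore $-\kappa\tau^2/2$. Hence the infimum of $\Lambda$ equals $\sqrt{2\gamma/\kappa}$ on both the half-space $\{c\cdot v\le-\gamma\}$ and its interior, which gives (15). ∎

Evaluating (15) requires no knowledge of $\mathcal R$. The exponent is $\sqrt{2\gamma n}$ for the data processing inequality (3), and $\sqrt{\gamma n}$ for either direction of the chain rule (2).

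## VI. Discussion

We have shown that the linear relations of DI can be applied to the cumulative causal measure on a single path, without assumptions on the dynamics. They hold to first order once the total influence outgrows $\log n\,\log\log\log n$. At that scale, a noisy copy of a source can repeatedly appear more influential than the source itself.

The results also quantify a cost of non-negativity. By Lemma 4 with $t$ proportional to $n$, the signed density $L_n$ violates a valid inequality by $\gamma n$ with probability exponentially small in $n$. The causal measure averages over outcomes that did not occur, including outcomes that the restricted predictor considers nearly impossible. This slows the worst case decay to the rate in (15).

Some cases remain open. The upper bound (13) holds for all links, but the matching construction uses elementary ones, and we have not determined the exact exponent for joint sources. It would also be useful to find the rate function of a given ergodic Markov chain, and to determine when estimated causal measures inherit the inequalities proved here.
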